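\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\LN}{\operatorname{LN}}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Softmax Transformers Have Zero Approximation Error\\ or Meet a Doubly Exponential Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang, Ouyang, Zhou and Cheng showed that a transformer of fixed size reproduces all polynomials of a given degree, once softmax is replaced by a hard maximum and layer normalization is removed. We study the standard model, with softmax, layer normalization and unrestricted real weights, and ask how the best error for a given target depends on the size $S$. We prove a dichotomy for every function on $[0,1]$ that solves a polynomial differential system with rational data. Either one fixed architecture approximates it arbitrarily well, or every transformer of size $S$ has error at least $\exp(-2^{CS^4})$. The first case occurs exactly when the function is built, piece by piece, from arithmetic, exponentials and Euclidean norms. The barrier has the right shape: for $\log(1+x)$, $\sqrt{1+x}$, $\sin x$ and $\log(1+e^x)$, the least size that achieves error $\varepsilon$ is $(\log\log(1/\varepsilon))^{\Theta(1)}$. To our knowledge, these are the first quantitative lower bounds for such functions by deep softmax or sigmoid networks with no assumption on the weights. The main tool removes all rapidly varying exponentials from a network on a short interval, without increasing its size.
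\end{abstract}

\section{Introduction}
Transformers \cite{vaswani} are universal approximators \cite{yun}, and they attain minimax rates in nonparametric regression \cite{laisun}. In these results the model grows as the error decreases. Fang, Ouyang, Zhou and Cheng \cite{fang} observed that for some targets no growth is needed. Attention can multiply, so a modified transformer with $q$ blocks represents every polynomial of degree $q$.

This raises two questions about the unmodified model. For which targets does an architecture of fixed size have zero approximation error? And for the remaining targets, how fast can the error decrease with the size?

The second question is the harder one. For ReLU or rational networks, lower bounds come from counting linear pieces or from the degree \cite{liang,cucker}. A softmax network has no degree. Its nested exponentials can create towers of scales and then cancel them. The usual substitutes are Khovanskii's bound on the number of zeros \cite{khov} and the VC bounds derived from it \cite{km,dooley}. They apply to oscillating targets and to the worst member of a large class \cite{he}. They say nothing about a target such as the logarithm, because they remain true when the logarithm is added to the network as a gate.

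In this paper we answer the first question for all continuous functions of one variable. We answer the second, up to a power of the size, for the classical elementary functions. Our contributions are as follows.
\begin{itemize}
\item We prove a gap theorem. If $f$ solves a polynomial differential system with rational data, then either its approximation error is zero at some finite size, or it is at least $\exp(-2^{CS^4})$ at every size $S$. Depth and weights are unrestricted.
\item We determine the functions with zero error. They include $1/(1+x^2)$, $e^{-x^2}$ and $\sqrt{1+x^2}$. They do not include $\sqrt{1+x}$, $\log(1+x)$ or $\sin x$.
\item We show that the logarithm, fractional powers, sine, arctangent and softplus need size $(\log\log(1/\varepsilon))^{\Theta(1)}$ for accuracy $\varepsilon$.
\item We prove a freezing lemma. On an interval of length $T^{-O(1)}$, any such network is within $e^{-T}$ of one whose exponentials all vary slowly on a complex disc. The exponent depends only on the size.
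\end{itemize}

\section{Transformer Structures}
\subsection{Data Pre-processing}
An input $x\in\R^d$ is mapped to $n$ tokens $z_i=F_ix+p_i\in\R^D$, where the matrices $F_i$ and the vectors $p_i$ are trainable. This includes patch embeddings with positional encoding, and the global features of \cite{fang}.

\subsection{Transformer Encoder Blocks}
Fix $\epsilon_0>0$. Layer normalization, with trainable $\gamma,\gamma'\in\R^D$, is
\[
\LN(z)=\gamma\odot\frac{z-\operatorname{mean}(z)\mathbf 1}{\sqrt{\operatorname{var}(z)+\epsilon_0}}+\gamma'.
\]
An encoder block with $H$ heads applies the two sublayers
\begin{align*}
z_i&\leftarrow z_i+\sum_{h=1}^H\sum_{j=1}^n\operatorname{softmax}_j\big(\langle W_h^Q\LN(z_i),W_h^K\LN(z_j)\rangle\big)\,W_h^V\LN(z_j),\\
z_i&\leftarrow z_i+W_2\operatorname{ReLU}\big(W_1\LN(z_i)+b_1\big)+b_2 .
\end{align*}
The attention matrices are $D\times D$, the hidden width is $4D$, and each sublayer has its own parameters. After $L$ blocks, the output $\mathcal C(x)$ is an affine function of the concatenated tokens.

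An \emph{architecture} is a tuple $\A=(n,D,H,L)$, and its \emph{size} is $S=LHn^2D$. The \emph{approximation error} of a continuous function $f$ on a compact set $K$ is
\[
\E(\A,f)=\inf_{\text{weights}}\ \max_{x\in K}|\mathcal C(x)-f(x)|.
\]
We say that $f$ has \emph{zero error} if $\E(\A,f)=0$ for some $\A$. The infimum need not be attained. Unless stated otherwise, $K=[0,1]$.

\subsection{Circuits and Formulas}
A \emph{circuit} is a sequence of gates. Each is a product gate, an exponential gate or a root gate:
\[
vw,\qquad e^{v},\qquad (v^2+w^2)^{-1/2}.
\]
Here $v,w$ are real affine combinations of the inputs and the earlier gates. The output is also such a combination. The circuit is \emph{regular} on a set if every radicand $v^2+w^2$ is positive there. A function is a \emph{formula} on an interval if it is the output of a circuit that is regular on that interval. Intervals always have positive length. Thus formulas are the functions built from $x$ and real constants by $+,-,\times,\div,\exp$ and $(v,w)\mapsto\sqrt{v^2+w^2}$, with nonvanishing denominators and radicands.

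A transformer of size $S$ is a circuit with $O(S)$ gates, together with $O(S)$ ReLU gates. Indeed, a root gate with $w=0$ inverts a softmax denominator. The quantity $\operatorname{var}(z)+\epsilon_0$ is a sum of $D+1$ squares, and its root is obtained by adding one square at a time, starting from $\epsilon_0$.

For an interval $I$, let $\D_I\subset\C$ be the open disc with the same center and radius $2|I|$. A circuit with one input is \emph{tame} on a disc with real center if it is regular on the real diameter, its gates extend holomorphically to the disc, and for all $z,z'$ in the disc
\[
|v(z)-v(z')|\le1\ \text{ at exponential gates},\qquad
\Big|\frac{(v+iw)(z)}{(v+iw)(z')}-1\Big|\le1\ \text{ at root gates}.
\]

\section{Main Results}
We begin with two lemmas. The first says that the standard model can run any circuit at a size that does not depend on the accuracy.

\begin{lemma}\label{lem:run}
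Let $f$ be the output of a circuit with $s\ge1$ gates that is regular on a compact set $K\subset\R^d$. ReLU gates are allowed. Then $\E(\A,f)=0$ for an architecture that depends only on $s$ and $d$, with $n=2$, $H=1$, $L=O(s)$ and $D=O(s+d)$.
\end{lemma}

\begin{remark}
In particular, polynomials of degree at most $q$ have zero error for one standard architecture. In this sense the conclusion of \cite{fang} survives softmax and layer normalization.
\end{remark}

The second lemma is the key to the lower bound.

\begin{lemma}[Freezing]\label{lem:freeze}
There is an absolute integer constant $C_0$ such that the following holds with $\Delta=2^{C_0S^3}$. Let a circuit with $S\ge1$ gates be regular on a compact interval $I_0$, with output $g$ satisfying $|g|\le1$ there. Let $T\ge\Delta^4$ be an integer. Then there are an interval $I_*\subset I_0$ with
\[
T^{-\Delta^2}|I_0|\le|I_*|\le|I_0|/T
\]
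and a circuit with the same sequence of gate types that is tame on $\D_{I_*}$, whose output $\tilde g$ satisfies
\[
|\tilde g|\le3\ \text{ on }\D_{I_*},\qquad|\tilde g-g|\le e^{-T}\ \text{ on }I_* .
\]
\end{lemma}

\begin{remark}
No bound in the lemma depends on the coefficients of the circuit. The error is exponentially small in $T$, while the interval is only polynomially small. Both theorems below rest on this difference.
\end{remark}

\begin{theorem}\label{thm:zero}
A continuous function $f$ on $[0,1]$ has zero error if and only if there are points $0=x_0<\dots<x_m=1$ such that $f$ is a formula on each $(x_{j-1},x_j)$. If $f$ is analytic on $[0,1]$, this holds if and only if $f$ is a formula on some subinterval.
\end{theorem}

Call $f$ \emph{rationally generated} if $f=y_1$, where $y:[0,1]\to\R^r$ solves
\[
y'=P(y),\qquad y(0)\in\Q^r,
\]
for a polynomial map $P$ with rational coefficients. We can now state the main theorem.

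\begin{theorem}\label{thm:gap}
Let $f$ be rationally generated. Then either $f$ has zero error, or there is a constant $C=C(f)$ such that every architecture $\A$ of size $S$ satisfies
\[
\E(\A,f)\ \ge\ \exp\big(-2^{CS^4}\big).
\]
\end{theorem}

\begin{remark}
The proof of the lower bound uses only the description of a transformer as a circuit with ReLU gates. So the bound also holds for other placements of layer normalization, for masked attention, and for networks with $S$ sigmoid, tanh, SiLU or ReLU units. It applies in dimension $d$ by restricting the target to a segment.
\end{remark}

The doubly exponential form of the bound cannot be improved.

\begin{corollary}\label{cor:main}
Let $f$ be one of
\[
\log(1+x),\quad(1+x)^\alpha\ \ (\alpha\in\Q\setminus\Z),\quad\log(1+e^x),\quad\arctan x,\quad\sin x .
\]
Let $S(f,\varepsilon)$ be the least size of an architecture with $\E(\A,f)\le\varepsilon$. There are $c,C>0$ such that for all small $\varepsilon$,
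\[
c\,\big(\log\log\tfrac1\varepsilon\big)^{1/4}\ \le\ S(f,\varepsilon)\ \le\ C\,\big(\log\log\tfrac1\varepsilon\big)^{6}.
\]
For the first three functions, the exponent $6$ can be replaced by $2$.
\end{corollary}

\section{Comparison and Discussion}
We first compare with work on zero error. The model of \cite{fang} is piecewise polynomial. So is the ReLU-attention model of Lai, Lim and Liu \cite{lll}, whose range is tied to the Pierce--Birkhoff conjecture, recently disproved in \cite{llr}. For smooth activations, it is classical that finite differences give polynomials at fixed size \cite{pinkus}, and we use this device in Lemma~\ref{lem:run}. The resulting failure of closedness, and its effect on training, are studied in \cite{prv,sad}. Yarotsky showed that certain activations make a fixed network universal, while the standard ones do not \cite{yar21}. He also computed the closures of several families built from sines, and found algebraic constraints on networks with one transcendental layer \cite{yar23}. These results concern membership in a closure. Theorem~\ref{thm:gap} bounds the distance from the closure, at any depth.

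Next we compare with lower bounds. He, Jiao, Lu and Yang \cite{he} bound the worst error over a H\"older ball through the VC dimension. Dooley et al.\ \cite{dooley} use zero counting to limit the extraction of bits from a real input. As explained in the introduction, neither method can separate a softmax network from the logarithm. For ReLU networks, a strongly convex target needs $\Omega(\log(1/\varepsilon))$ units \cite{liang}. Corollary~\ref{cor:main} shows that transformers are exponentially more economical than this on the logarithm, and that nested exponentials give no further exponential saving.

Finally, we indicate where the ideas in the proof come from. Expanding in rapidly varying exponentials and keeping a dominant term is the method of logarithmic-exponential series and preparation theorems \cite{dmm,lr}. Lemma~\ref{lem:freeze} is a quantitative counterpart that preserves the number of gates. The passage from valency to growth estimates follows Roytwarf and Yomdin \cite{ry}. Replacing a limit by a Puiseux curve is standard in the theory of border complexity \cite{ll}. The upper bounds use Newton's method and the Brent--Salamin algorithm \cite{brent,bb}.

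\section{Examples: Elementary Functions}\label{sec:ex}
The following test, proved in Section~\ref{sec:thms}, often shows that a function is not a formula.

\begin{lemma}\label{lem:cont}
Let $g$ be a formula on some interval. There is a finite set $\Sigma\subset\R$, and for each component $U$ of $\R\setminus\Sigma$ a finite list of formulas on $U$, with the following property. Every analytic continuation of $g$ along a path in $\C$ to a point of $U$ is the germ of a formula in the list.
\end{lemma}

Thus the branches of a formula over a point of $\R\setminus\Sigma$ are real and finite in number. By Lemma~\ref{lem:val} below, a nonzero branch has finitely many zeros on $U$. Table~\ref{tab} applies this test. Adding a constant to $f$ does not change $\E(\A,f)$, so Theorems~\ref{thm:zero} and~\ref{thm:gap} give the lower bound in Corollary~\ref{cor:main}.

\begin{table}[h]
\centering\small
\caption{Rationally generated functions that are not formulas on any interval. The variable $x$ counts as a further coordinate with $x'=1$.}\label{tab}
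\medskip
\begin{tabular}{llll}
\toprule
$f=y_1$ & $(y_1',y_2')$ & $y(0)$ & Obstruction\\
\midrule
$\log(1+x)$ & $(y_2,\,-y_2^2)$ & $(0,1)$ & a nonreal branch\\
$(1+x)^\alpha$, $\alpha\in\Q\setminus\Z$ & $(\alpha y_1y_2,\,-y_2^2)$ & $(1,1)$ & a nonreal branch\\
$\log\frac{1+e^x}{2}$ & $(y_2,\,y_2-y_2^2)$ & $(0,\frac12)$ & a nonreal branch\\
$\arctan x$ & $(y_2,\,-2xy_2^2)$ & $(0,1)$ & infinitely many branches\\
$\sin x$ & $(y_2,\,-y_1)$ & $(0,1)$ & infinitely many zeros\\
$\int_0^xe^{-t^2}dt$ & $(y_2,\,-2xy_2)$ & $(0,1)$ & not elementary (Liouville)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The role of rational data.} Theorem~\ref{thm:gap} fails for real coefficients. The function $f_\alpha(x)=\cos(\alpha\arctan x)$ solves a polynomial system with $\alpha$ as a coefficient. For dyadic $\alpha$ it is a formula, because normalizing the vector $(1+\cos\phi,\sin\phi)$ bisects the angle $\phi$. For irrational $\alpha$ it has infinitely many branches, so it does not have zero error. Now take $\alpha=\sum_j2^{-m_j}$ with rapidly increasing $m_j$. At a size that depends only on $m_1,\dots,m_j$, the error is at most $2^{1-m_{j+1}}$. This beats any prescribed rate along a sequence of sizes.

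\section{Proof of Main Results}
We write $\osc_XF=\sup_{z,z'\in X}|F(z)-F(z')|$, and $[F]_j$ for the $j$th Taylor coefficient of $F$ at $0$.

\subsection{Tools}
Besides the two-constants theorem of complex analysis, we use the following published results.
\begin{description}
\item[(K)] \cite[\S1.4]{khov}. Consider a square system in $O(S)$ real unknowns. Suppose its equations are polynomials of bounded degree in the unknowns and in $O(S)$ exponentials, sines and cosines of linear forms. Then it has at most $2^{O(S^2)}$ nondegenerate solutions at which the arguments of the sines and cosines lie in $(-\pi/2,\pi/2)$.
\item[(C)] A standard consequence of Cartan's minimum modulus theorem \cite[Lecture 11]{levin}. Let $K$ be a compact subset of a domain $U\subset\C$. There is $C=C(U,K)$ such that, if $F$ is holomorphic on $U$ and $\sup_U|F|\le e^A\max_K|F|$ with $A\ge1$, then $\max_\Gamma|F|\ge(|\Gamma|/C)^{CA}\max_K|F|$ for each segment $\Gamma\subset K$.
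\item[(Q)] \cite[Theorem 14.16]{bpr}. Consider an existential condition over $\R$ with $k$ bound variables and a fixed number of free variables. Suppose it involves $s$ integer polynomials of degree at most $q\ge2$ and bit size at most $\tau$. Then it is equivalent to a Boolean combination of sign conditions on $(sq)^{O(k)}$ integer polynomials of degree $q^{O(k)}$ and bit size $\tau q^{O(k)}$.
\item[(G)] \cite{gab}. Let $y$ be a nonconstant solution of a polynomial system $y'=P(y)$ in $\R^r$. If $Q$ is a polynomial of degree $q\ge1$ and $Q\circ y\not\equiv0$, then $Q\circ y$ vanishes at $0$ to order $O(q^{2r})$.
\item[(O)] The structure $\R_{\exp}$ is o-minimal \cite{wilkie}. Its definable functions of one variable are analytic off a finite set \cite{dm}, and Hausdorff limits of a definable family of compact sets are definable \cite{ms,ls}. The structure $\R_{\rm an}$ is o-minimal and polynomially bounded \cite{vdd}.
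\end{description}

Call a holomorphic function \emph{$N$-valent} if it is constant or takes each value at most $N$ times, counted with multiplicity.

\begin{lemma}\label{lem:val}
There is $N=2^{O(S^2)}$ with the following property. Consider a circuit with one input, at most $2S$ gates and complex coefficients. Suppose its gates are holomorphic on a domain $U\subset\C$, for some branches of the roots. Suppose also that the imaginary part of the argument of each exponential has oscillation at most $3$ on $U$. Then the output is $N$-valent on $U$.

In particular, a nonconstant formula with at most $2S$ gates takes each value at most $N$ times on its interval.
\end{lemma}

\begin{proof}
Take as unknowns the input, the gates and the arguments of the exponentials. Shift each argument by a constant so that its imaginary part lies in $[-3/2,3/2]$. Write one equation for each gate and each argument, using $a^2(v^2+w^2)=1$ for a root gate $a$. Add the equation that the output equals $c$.

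Without the last equation, the system is triangular over the input, with nonzero diagonal. Hence each simple $c$-point of the output gives a nondegenerate solution. Separate real and imaginary parts and apply (K). Multiple points split into simple ones when $c$ is perturbed. For the last assertion, use thin neighborhoods of compact subintervals.
\end{proof}

We fix this $N$, enlarged so that $N\ge2^S$.

\begin{lemma}\label{lem:remez}
Let $F$ be $N$-valent on the unit disc, and let $\|F\|$ be its maximum modulus on $\{|z|\le1/2\}$. For each segment $\Gamma$ in this smaller disc,
\begin{align}
\|F\|&\le(C/|\Gamma|)^{CN}\max_\Gamma|F|,\label{eq:remez}\\
\|F\|&\le C_N\max_{0\le j\le N}|[F]_j|.\label{eq:jet}
\end{align}
Here $C$ is absolute and $C_N$ depends only on $N$.
\end{lemma}

\begin{proof}
We may assume that $F$ is nonconstant and $\|F\|=1$. Then $|F|<1$ on $\{|z|<1/2\}$. Apply Jensen's formula to $F-e^{i\phi}$ and average over $\phi$. This shows that the mean of $\log^+|F|$ on each circle $|z|=r<1$ is at most $N\log2$. Hence $\log|F|\le5N$ on $\{|z|\le3/4\}$, and (C) gives \eqref{eq:remez}.

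If \eqref{eq:jet} failed, a sequence of such functions would converge on $\{|z|<3/4\}$ to a nonzero function with a zero of order more than $N$. By Hurwitz's theorem this contradicts $N$-valence.
\end{proof}

\subsection{Running a Circuit}
\begin{proof}[Proof of Lemma~\ref{lem:run}]
As $\tau\to0$, the expression $\tau^{-2}(e^{\tau(v+w)}-e^{\tau v}-e^{\tau w}+1)$ tends to $vw$ locally uniformly. So, after tripling $s$, we may assume there are no product gates. By continuity it suffices to append one gate at a time, with arbitrarily small error on $K$, using $O(1)$ blocks and $O(1)$ fresh coordinates. Unused sublayers get zero weights.

Both tokens store $x$, the gates computed so far, and the constants $0$ and $1$. They also store a flag, which is $1$ in the first token and $0$ in the second.

To read these coordinates through layer normalization, let a preceding bias $b_2$ add a large constant $M$ to a fresh coordinate. Then $\operatorname{var}(z)=(1+o(1))M^2(D-1)/D^2$ as $M\to\infty$. Take $\gamma'=0$ and all entries of $\gamma$ equal to $M\sqrt{D-1}/D$. Subtracting the normalized zero coordinate cancels the mean. Thus the next sublayer can read any affine combination of the stored values with error $o(1)$. A feed-forward sublayer can write this combination, or its ReLU, to a fresh coordinate.

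For $e^v$, use the query $v-C$, the flag as key, and $e^C$ times the flag as value. As $M\to\infty$, both tokens receive $e^v/(1+e^{v-C})$. This tends to $e^v$ as $C\to\infty$.

For a root gate, write $M'(v,-v,w,-w)$ to four fresh coordinates, with $M'$ much larger than all present entries. Since $v^2+w^2$ is bounded away from zero on $K$, we have $\operatorname{var}(z)=(1+o(1))\,2M'^2(v^2+w^2)/D$. In the next feed-forward sublayer, take the entries of $\gamma$ equal to $M'\sqrt{2/D}$. Reading the constant $1$ now returns $(1+o(1))(v^2+w^2)^{-1/2}$, which we store.
\end{proof}

\subsection{Freezing the Fast Exponentials}
\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Let $u=(u_1,\dots,u_k)$ be the arguments of the exponential gates, in order. By \eqref{eq:remez} there is an integer $\Lambda\ge5$, with $\Lambda=O(N)$, such that every $N$-valent $F$ on the unit disc satisfies
\begin{equation}\label{eq:step}
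|F(1/2)|\le e^{\Lambda/2}\max_{[-i/2,\,i/2]}|F|.
\end{equation}
Put $B_j=4\Lambda\cdot3^j$. Take $C_0$ so large that $\Delta$ exceeds a large constant multiple of each of
\[
N,\qquad(S+2)^2,\qquad(2B_{S+1}+1)^S,\qquad S\cdot S!\,B_S^S .
\]
Put $\kappa=T^{-(S+1)\Delta}$.

\medskip\noindent\textbf{Step 1. Slow and fast directions.}
Start with $J=I_0$ and $p=0$. Suppose there is $m\in\Z^k$ outside the span of $m_1,\dots,m_p$, with $|m|_1\le B_{p+1}$, such that $m\cdot u$ has oscillation at most $1$ on a subinterval of $J$ of length $\kappa|J|$. Then set $m_{p+1}=m$, replace $J$ by that subinterval, and increase $p$. This stops after at most $k$ rounds. Let $V$ be the real span of $m_1,\dots,m_p$. Then $|J|\ge\kappa^S|I_0|$, each $m_j\cdot u$ has oscillation at most $1$ on $J$, and
\begin{equation}\label{eq:fast}
\osc_{I}(m\cdot u)>1\quad\text{if } m\in\Z^k\setminus V,\ \ |m|_1\le B_{p+1},\ \ I\subset J,\ \ |I|\ge\kappa|J|.
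\end{equation}

Take the reduced echelon basis of $V$ in which the pivot of a vector is its \emph{last} nonzero entry. Let $\mu_j$ be the basis vector with pivot $j$. Define a lower triangular map $\Pi:\R^k\to\R^k$ by $(\Pi u)_j=\mu_j\cdot u$ if $j$ is a pivot, and $(\Pi u)_j=0$ otherwise. Since $\mu_j\cdot\Pi u=\mu_j\cdot u$, we have
\[
s(x):=u(x)-\Pi u(x)\in Y:=V^\perp .
\]
By Cramer's rule, $\mu_j$ is a combination of $m_1,\dots,m_p$ with coefficients of modulus at most $S!\,B_S^S$. Hence
\begin{equation}\label{eq:slow}
\osc_J(\Pi u)_j\le\Delta\quad\text{for all }j.
\end{equation}

\medskip\noindent\textbf{Step 2. The deformed circuit.}
We now treat $s\in Y+iY$ as a new variable, independent of the input $z$. Replace the $j$th exponential gate by
\[
\exp\big((\Pi\hat u)_j+s_j\big).
\]
Here a hat means that an affine combination is evaluated on the deformed gates. This is a circuit because $\Pi$ is lower triangular. For a compact interval $I\subset J$ and $R>0$, put
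\[
X(I,R)=\{\sigma\in Y:\ |\sigma-s(x)|_\infty<R\text{ for some }x\in I\},\qquad
\Omega(I,R)=\D_I\times\big(X(I,R)+iY\big).
\]
The set $X(I,R)$ is open in $Y$ and connected. Call an initial segment of the deformed circuit \emph{good} on $\Omega(I,R)$ if the following hold.
\begin{enumerate}
\item[(i)] Its gates are holomorphic there, real at real points, and periodic in $s$ under $2\pi i(Y\cap\Z^k)$.
\item[(ii)] At $(x,s(x))$ with $x\in I$, they equal the original gates at $x$.
\item[(iii)] Each $(\Pi\hat u)_j$ that occurs has oscillation at most $1$ on $\Omega(I,R)$.
\end{enumerate}

A \emph{frequency} $\omega$ is the restriction to $Y$ of a linear form with integer coefficients. Since $Y$ is rational, the frequencies form the lattice dual to $Y\cap\Z^k$.

\medskip\noindent\textbf{Claim.}
\emph{Let an initial segment be good on $\Omega(I,R+T+1)$, where $0<R\le T^2$ and $|I|\ge T^{-S\Delta}|J|$. Let $b$ be a complex affine combination of the input and the gates of this segment. Then there is $I'\subset I$ with $|I'|=T^{-\Delta}|I|$ such that on $\Omega(I',R)$:}
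\begin{enumerate}
\item[(a)] \emph{either $\hat b\equiv0$, or $\hat b=\lambda e^{\omega\cdot s}(1+\eta)$ with a constant $\lambda\ne0$, a frequency $\omega$ and $|\eta|\le1/T$;}
\item[(b)] \emph{if $|b|\le\Delta$ on $I$, then $\hat b$ has oscillation at most $1$, and $|\hat b(z,s)-\hat b(z,s')|\le e^{-T}$ for all $z,s,s'$.}
\end{enumerate}
We prove the claim in Steps 3 and 4.

\medskip\noindent\textbf{Step 3. Only low frequencies matter.}
By (i) there is an absolutely convergent Laurent expansion $\hat b(z,s)=\sum_\omega c_\omega(z)e^{\omega\cdot s}$. Let $\D'$ be the closed disc concentric with $\D_I$ and of half its radius, and let $\|\cdot\|$ be the maximum modulus on $\D'$. Put
\[
M(\sigma)=\max_{\Re s=\sigma}\|\hat b(\cdot,s)\|,\qquad t_\omega(\sigma)=\|c_\omega\|e^{\omega\cdot\sigma}.
\]
Then $t_\omega\le M\le\sum_{\omega'}t_{\omega'}$.

Let $\xi\in Y$ with $|\xi|_\infty\le1$. By (iii) and Lemma~\ref{lem:val}, the function $\tau\mapsto\hat b(z,s+\tau\xi)$ is $N$-valent on the unit disc whenever it is defined there. Applying \eqref{eq:step} $2T$ times gives $M(\sigma+T\xi)\le e^{\Lambda T}M(\sigma)$ for $\sigma\in X(I,R)$. Let $|\omega|$ be the maximum of $\omega\cdot\xi$ over all such $\xi$. Choosing a maximizer, we obtain
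\begin{equation}\label{eq:decay}
t_\omega(\sigma)\le e^{-(|\omega|-\Lambda)T}M(\sigma),\qquad\sigma\in X(I,R).
\end{equation}

By the Hahn--Banach theorem, $\omega$ is represented by a real vector of $\ell^1$ norm $|\omega|$. This vector differs from an integer representative by a combination of $m_1,\dots,m_p$. Rounding the coefficients of that combination gives an integer representative of $\ell^1$ norm at most $|\omega|+B_1+\dots+B_p$.

Call $\omega$ \emph{low} if $|\omega|\le2\Lambda$. Each low frequency has an integer representative of norm at most $B_{p+1}/2$, so there are at most $\Delta$ of them. Likewise, for $q\ge1$ at most $\Delta q^S$ frequencies have $|\omega|\le q$. Summing \eqref{eq:decay} and using $\Lambda\ge5$ gives
\begin{equation}\label{eq:tail}
\sum_{|\omega|>2\Lambda}t_\omega\le e^{-4T}M\quad\text{on }X(I,R).
\end{equation}
If $c_\omega\equiv0$ for all low $\omega$, then $\hat b\equiv0$ and the claim holds. Assume this is not the case.

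\medskip\noindent\textbf{Step 4. One frequency dominates.}
Consider the following functions of $x\in I$, for low frequencies with nonzero coefficients:
\[
\log t_\omega(s(x))-\log t_{\omega'}(s(x))\quad(\omega\ne\omega'),\qquad\log t_\omega(s(x))\quad(\omega\ne0).
\]
By \eqref{eq:slow}, each is within $\Delta^2$ of a function $m\cdot u(x)-c$ with $m\in\Z^k\setminus V$ and $|m|_1\le B_{p+1}$. Cut $I$ at all points where one of these functions $m\cdot u-c$ equals an integer in $[-2T^3,2T^3]$. The functions are nonconstant by \eqref{eq:fast}, so by Lemma~\ref{lem:val} there are at most $T^4$ pieces.

Let $I''$ be the closure of the longest piece. Then $|I''|\ge T^{-4}|I|\ge\kappa|J|$. By \eqref{eq:fast}, no function $m\cdot u-c$ stays between two consecutive integers on $I''$. So each has absolute value at least $2T^3$ there. Hence each of the displayed functions has constant sign and absolute value at least $T^3$ on $I''$.

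Moving from $s(x)$ to a point within distance $R$ changes these logarithms by at most $4\Lambda T^2\le T^3-5T$. So there is one low frequency $\omega$ such that $t_{\omega'}\le e^{-5T}t_\omega$ on $X(I'',R)$ for every other low $\omega'$. With \eqref{eq:tail}, this gives $M\le2t_\omega$ and
\begin{equation}\label{eq:dom}
|\hat b(z,s)-c_\omega(z)e^{\omega\cdot s}|\le e^{-3T}t_\omega(\Re s),\qquad z\in\D',\ \ \Re s\in X(I'',R).
\end{equation}

For fixed $s$, the function $\hat b(\cdot,s)$ is $N$-valent on $\D_I$. By \eqref{eq:remez}, its maximum modulus on $I''$ is at least $T^{-O(N)}\|\hat b(\cdot,s)\|$. By \eqref{eq:dom} there is therefore $x_1\in I''$ such that $\lambda=c_\omega(x_1)$ satisfies $|\lambda|\ge T^{-\Delta/2}\|c_\omega\|$. Let $I'\subset I''$ contain $x_1$ and have length $T^{-\Delta}|I|$. Cauchy's estimate gives $|c_\omega-\lambda|\le12T^{-\Delta}\|c_\omega\|$ on $\D_{I'}$. So (a) holds, with
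\[
|\eta|\le12T^{-\Delta/2}+e^{-3T}T^{\Delta/2}\le1/T.
\]

Now suppose $|b|\le\Delta$ on $I$. By (ii) and (a), $|\lambda|e^{\omega\cdot s(x_1)}\le2\Delta$. Hence $t_\omega(s(x_1))\le2\Delta T^{\Delta/2}\le e^T$. If $\omega=0$, then $|\hat b-\lambda|\le2\Delta/T$ and $|\hat b-c_0(z)|\le e^{-2T}$, which gives (b). If $\omega\ne0$, then $\log t_\omega(s(x))$ must be at most $-T^3$ on $I''$. So $|\hat b|\le2e^{-5T}$ on $\Omega(I',R)$, which again gives (b). This proves the claim.

\medskip\noindent\textbf{Step 5. Induction on the gates.}
The empty segment is good on $\Omega(J,(S+2)(T+1))$. We add the gates one at a time, using the claim at most once for each. A product gate needs no argument. For the $j$th exponential gate, apply (b) to $(\Pi u)_j$ minus one of its values. This is allowed by \eqref{eq:slow}, and it gives (iii).

For a root gate, apply (a) to $b=v+iw$. By regularity and (ii), $\hat b\not\equiv0$. Put $\eta^*(z,s)=\overline{\eta(\bar z,\bar s)}$. Since $\hat v$ and $\hat w$ are real at real points,
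\[
\hat v^2+\hat w^2=|\lambda|^2e^{2\omega\cdot s}(1+\eta)(1+\eta^*).
\]
Define the new gate as $|\lambda|^{-1}e^{-\omega\cdot s}((1+\eta)(1+\eta^*))^{-1/2}$, using the principal branch. It is holomorphic, periodic, and positive at real points. So (i) and (ii) hold.

Finally, apply (b) to the output $g$, and let $I_*$ be the resulting interval. Then $|I_*|\ge\kappa|J|\ge T^{-\Delta^2}|I_0|$. Fix $x_*\in I_*$ and set $s=s(x_*)$. This gives a circuit in $z$ with real coefficients. It is tame on $\D_{I_*}$, by (iii) at exponential gates and by (a) at root gates. For $x\in I_*$, its output satisfies
\[
|\tilde g(x)-g(x)|=|\hat g(x,s(x_*))-\hat g(x,s(x))|\le e^{-T}.
\]
It has oscillation at most $1$ on the disc, so $|\tilde g|\le3$ there.
\end{proof}

\subsection{A Finite Algebraic Test}
We next describe tame circuits by finitely many polynomial inequalities. Fix a sequence of $S$ gate types. A circuit in the variable $\zeta$ that is regular at $0$ can be rewritten in terms of $a_0=\zeta$ and the normalized gates
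\[
a_i=vw,\qquad a_i=e^v-1,\qquad a_i=\big((1+v)^2+w^2\big)^{-1/2}-1,
\]
where now $v,w$ are real \emph{linear} combinations of $a_0,\dots,a_{i-1}$. At a root gate, this is done by dividing the old $v+iw$ by its value at $0$. Let $\theta$ be the vector of all $O(S^2)$ coefficients, including those of the affine output $g_\theta$.

All $a_i$ vanish at $0$. By induction on $i$, the coefficient $[a_i]_j$ is a polynomial in $\theta$ over $\Q$ of degree at most $ij$. For $j\le N+1$, its bit size over a common denominator is $N^{O(S)}$.

Let $\Theta$ be the set of $\theta$ such that $|[v]_j|\le1$ and $|[w]_j|\le1$ for all $j\le N$, at every exponential and root gate. By Cauchy's estimate, every circuit that is tame on the unit disc has $\theta\in\Theta$. For $f$ analytic on $[0,1]$ and $\rho>0$, define
\[
\delta(x,\rho)=\inf_{\theta\in\Theta}\ \max_{0\le j\le N+1}\Big|[g_\theta]_j-\frac{\rho^jf^{(j)}(x)}{j!}\Big|.
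\]

\begin{lemma}\label{lem:rigid}
If $\delta(\cdot,\rho)$ vanishes on an interval, then $f$ is a formula on some subinterval.
\end{lemma}

\begin{proof}
First we show that there is $r_0=r_0(S)>0$ such that all circuits with $\theta\in\Theta$ are tame on $\{|\zeta|<r_0\}$. Suppose this holds for the gates before a given exponential or root gate. Its arguments $v,w$ are then $N$-valent. By \eqref{eq:jet} they are bounded on a smaller disc, uniformly in $\theta\in\Theta$. They vanish at $0$, so they are at most $1/10$ in modulus on a still smaller disc. This completes the induction.

Next let $\delta(x,\rho)=0$. Choose $\theta(t)\in\Theta$, semialgebraic in $t>0$, along which the maximum in the definition of $\delta$ tends to $0$ as $t\to0$. After replacing $t$ by a power of $t$, the entries of $\theta(t)$ are convergent Laurent series. So are all Taylor coefficients of all gates. By \eqref{eq:jet}, the outputs $g_{\theta(t)}$ stay bounded on $\{|\zeta|\le r_0/2\}$.

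Let $\mathcal G$ be the ring of germs at $0$ of formulas. We claim that each gate, as a formal series, lies in $\mathcal G((t))$. Linear combinations and products preserve this property. At an exponential or root gate, the Taylor coefficients of $v$ and $w$ stay bounded as $t\to0$. So $v,w$ lie in $\mathcal G[[t]]$. Let $v_0,w_0$ be their coefficients of $t^0$; both vanish at $\zeta=0$. Then $e^{v_0}$ and $((1+v_0)^2+w_0^2)^{-1/2}$ lie in $\mathcal G$. The exponential and binomial series now show that the gate lies in $\mathcal G[[t]]$, which proves the claim. The output is bounded, so it lies in $\mathcal G[[t]]$. By Vitali's theorem it converges on $\{|\zeta|<r_0/2\}$ to a function whose germ is in $\mathcal G$.

In the variable $z=x+\rho\zeta$, call this limit $h_x$. It is a formula near $x$, and $h_x-f$ vanishes to order at least $N+2$ at $x$. By \eqref{eq:jet}, $h_x$ is bounded on $\{|z-x|<\rho r_0/2\}$, uniformly in $x$.

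Now take nearby points $x,x'$ of the given interval. The derivatives of $h_x-h_{x'}$ at $x'$ of order at most $N$ equal those of $h_x-f$. So they are $O(|x-x'|^2)$. The function $h_x-h_{x'}$ is a limit of outputs of tame circuits with $2S$ gates, and \eqref{eq:jet} passes to the limit. Hence
\[
|h_x(z)-h_{x'}(z)|=O(|x-x'|^2)\qquad\text{for }|z-x'|\le\rho r_0/8.
\]
So on a short interval $h_x=h$ does not depend on $x$, and there $f(x)=h_x(x)=h(x)$.
\end{proof}

From now on we fix an architecture $\A$. After multiplying $S$ by a constant and padding, we may assume that its circuit has $S$ gates and at most $S$ further ReLU gates. We define $\delta$ using its sequence of gate types.

\begin{lemma}\label{lem:small}
Let $f$ be analytic on $[0,1]$ with $|f|\le1/2$. There are $T_0=T_0(f)$ and an absolute constant $c>0$ with the following property. Let $T\ge\max(T_0,\Delta^4)$ be an integer, and put $\rho=T^{-\Delta^3}$. If $\E(\A,f)<e^{-T}$, then $\delta(\cdot,\rho)\le4e^{-cT}$ on an interval of length $\rho$.
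\end{lemma}

\begin{proof}
Choose weights with error less than $e^{-T}$. Go through the ReLU gates in order. By Lemma~\ref{lem:val}, shrinking the interval by a factor of at most $N+1$ fixes the sign of the next argument. So the transformer equals a regular circuit without ReLU gates on an interval $I_0$ of length at least $(N+1)^{-S}$. Apply Lemma~\ref{lem:freeze}. Then $2\rho\le|I_*|\le1/T$.

If $T_0$ is large, then $f$ is holomorphic and bounded by $1$ on $\D_{I_*}$. Thus $|\tilde g-f|$ is at most $4$ on $\D_{I_*}$ and at most $2e^{-T}$ on $I_*$. By the two-constants theorem, it is at most $4e^{-cT}$ on the concentric disc of half the radius. For each $x\in I_*$, the circuit for $\tilde g(x+\rho\zeta)$ is tame on the unit disc. Cauchy's estimate finishes the proof.
\end{proof}

\subsection{Proofs of the Theorems and the Corollary}\label{sec:thms}
\begin{proof}[Proof of Lemma~\ref{lem:cont}]
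A \emph{variant} of the circuit for $g$ is obtained by changing the signs of some root gates. On an interval where the earlier gates are regular, a radicand either vanishes identically or has finitely many zeros, by Lemma~\ref{lem:val}. By induction there is a finite set $\Sigma$ such that, on each component $U$ of $\R\setminus\Sigma$, every variant is regular everywhere or nowhere. List the outputs of the regular variants.

Suppose $g$ continues along a path to a point of $U$. We continue the gates one at a time. At a root gate, the radicand is not identically zero. So we can avoid its zeros by an arbitrarily small change of the path that keeps the endpoint in $U$. This does not alter the continuations of $g$ and of the earlier gates.

Near the endpoint, all continued gates are real on the real axis. This follows by induction, since a nonzero sum of two real squares is positive. So they are the gates of a variant that is regular at a point of $U$, and hence on all of $U$.
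\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Suppose first that $f$ is a formula on each $(x_{j-1},x_j)$. Let $c_j(x)$ be the point of $[x_{j-1}+\eta,x_j-\eta]$ nearest to $x$. It is computed by two ReLU gates. By uniform continuity,
\[
f(0)+\sum_{j=1}^m\big(f(c_j(x))-f(x_{j-1}+\eta)\big)
\]
tends to $f$ uniformly as $\eta\to0$. The number of gates does not depend on $\eta$, so Lemma~\ref{lem:run} gives zero error.

Next suppose that $f$ is analytic on an interval and is a formula on a subinterval. Apply Lemma~\ref{lem:cont} to real paths. It shows that $f$ is a formula on each component of the interval with $\Sigma$ removed. This proves the last assertion of the theorem.

Conversely, let $\E(\A,f)=0$. The graph of $f$ is a Hausdorff limit of graphs from a family definable in $\R_{\exp}$. By (O), $f$ is analytic off a finite set. By the previous paragraph, it suffices to find in each interval of analyticity a subinterval on which $f$ is a formula. After restricting and rescaling, we may assume that $f$ is analytic on $[0,1]$ and $|f|\le1/2$.

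Suppose $f$ is a formula on no subinterval. The function $\delta$ is definable in $\R_{\rm an}$. By Lemma~\ref{lem:rigid} and o-minimality, each $\delta(\cdot,\rho)$ is positive and continuous off a finite set. So the definable function
\[
\psi(\rho)=\inf_{|I|=\rho}\ \sup_{x\in I}\ \min\{1,\delta(x,\rho)\},
\]
where $I$ ranges over subintervals of $[0,1]$, is positive. By (O) there is $C$ such that $\psi(\rho)\ge\rho^C$ for small $\rho$. But Lemma~\ref{lem:small} gives $\psi(T^{-\Delta^3})\le4e^{-cT}$ for all large $T$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Implied constants may depend on $f$ and its differential system. After dividing by an integer, we may assume $|f|\le1/2$. Suppose $f$ does not have zero error. By Theorem~\ref{thm:zero}, $f$ is a formula on no subinterval. In particular, $y$ is nonconstant.

Let $T=2^{CS^4}$ for a large integer $C$, and suppose that $\E(\A,f)<e^{-T}$. By Lemma~\ref{lem:small}, with $\rho=T^{-\Delta^3}$, there is an interval $I$ of length $\rho$ such that
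\begin{equation}\label{eq:up}
\delta(x,\rho)\le4e^{-cT}\quad\text{for }x\in I.
\end{equation}
We will find a point of $I$ at which $\delta$ is much larger.

The differential system gives $f^{(j)}(x)/j!=f_j(y(x))$, where $f_j$ is a polynomial over $\Q$ of degree and bit size $(j+2)^{O(1)}$. Consider the following condition on $(\mathbf y,\tau)\in\R^r\times\R$:
\[
\exists\,\theta\in\Theta:\qquad\big|[g_\theta]_j-\rho^jf_j(\mathbf y)\big|<\tau\quad\text{for all }0\le j\le N+1 .
\]
It has $O(S^2)$ bound variables. The number and degrees of its polynomials are $2^{O(S^2)}$, and their bit size is $2^{O(S^3)}\log T$. By (Q), it is described by the signs of a family $\mathcal P\subset\Z[\mathbf y,\tau]$ whose cardinality, degrees and bit sizes are at most
\[
A=2^{O(S^4)}\log T.
\]
The implied constant does not depend on $C$, and we may assume $\log(1/\rho)\le A$.

Write each member of $\mathcal P$ as a polynomial in $\tau$. Let $Q\in\Z[\mathbf y]$ be the product of all coefficients that do not vanish identically along $y$. Then $Q\circ y\not\equiv0$, and $Q$ has degree and bit size $A^{O(1)}$.

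By (G), the first nonzero Taylor coefficient of $Q\circ y$ at $0$ has index at most $A^{O(1)}$. Since $P$ and $y(0)$ are rational, this coefficient is rational, with denominator at most $\exp(A^{O(1)})$. By Cauchy's estimate, the maximum of $|Q\circ y|$ on a fixed small disc about $0$ is at least $\exp(-A^{O(1)})$. On a fixed complex neighborhood of $[0,1]$, we have $|Q\circ y|\le\exp(A^{O(1)})$. Hence (C) gives a point $x\in I$ with
\[
|Q(y(x))|>\exp(-A^{O(1)}).
\]
This is an open condition on $x$. By Lemma~\ref{lem:rigid}, we can therefore also arrange that $\delta(x,\rho)>0$.

At this point, each factor of $Q$ has modulus at most $\exp(A^{O(1)})$, and there are at most $A^{O(1)}$ factors. So each coefficient of each member of $\mathcal P$, evaluated at $y(x)$, is either zero or has modulus between $\exp(-A^{O(1)})$ and $\exp(A^{O(1)})$.

The values of $\tau$ that satisfy the condition at $\mathbf y=y(x)$ form the interval $(\delta(x,\rho),\infty)$. Its endpoint must be a root of some member of $\mathcal P$ that is a nonzero polynomial in $\tau$ at $y(x)$. Cauchy's bound for nonzero roots gives
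\[
\delta(x,\rho)\ge\exp(-A^{O(1)}).
\]
With \eqref{eq:up}, this yields $T\le(2^{S^4}\log T)^{O(1)}$, where the exponent does not depend on $C$. This is false when $C$ is large. Hence $\E(\A,f)\ge e^{-T}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The lower bound was obtained in Section~\ref{sec:ex}. For the upper bound, let $b$ be a large multiple of $\log(1/\varepsilon)$, and put $\ell=\log b$. By Lemma~\ref{lem:run}, it suffices to give approximating circuits with $O(\ell)$ gates for the first three functions, and with $O(\ell^3)$ gates for the other two.

The iteration $y\mapsto y+te^{-y}-1$ converges quadratically to $\log t$. On a compact subinterval of $(0,\infty)$, start it from a fixed polynomial approximation and run $O(\ell)$ steps. This handles the first three functions, since $(1+x)^\alpha=\exp(\alpha\log(1+x))$.

For the other two we use the complex logarithm. Each complex arithmetic operation costs $O(1)$ gates. Put
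\[
p_0=1,\qquad q_0=2^{-b}z,\qquad p_{j+1}=\tfrac12(p_j+q_j),\qquad q_{j+1}=\sqrt{p_jq_j}.
\]
By the classical estimates for the arithmetic-geometric mean \cite{brent}, \cite[Chapter 7]{bb}, there is $j=O(\ell)$ such that
\[
\Big|\frac{\pi}{2p_j(z)}-\log\frac{2^{b+2}}{z}\Big|\le2^{-b}\qquad\text{for real }z\in[0.9,1.1].
\]
The disc $|z-1|\le1/10$ is closed under convex combinations and geometric means. So for $z$ in this disc, all ratios $p_j(z)/p_j(1)$ and $q_j(z)/q_j(1)$ stay in it. The difference displayed above is therefore holomorphic and $O(b)$ on the disc. By the two-constants theorem it is $2^{-\Omega(b)}$ for $|z-1|\le1/20$.

Each square root is taken near a known constant, so $O(\ell)$ Newton steps compute it with relative error $2^{-b}$. Relative errors grow by a bounded factor in each of the $O(\ell)$ rounds. Hence the complex logarithm near $1$ costs $O(\ell^2)$ gates.

A fixed number of applications of $\arctan t=2\arctan\big(t/(1+\sqrt{1+t^2})\big)$ makes $t$ small, and then $\arctan t=\operatorname{Im}\log(1+it)$. For the sine, put $t=x/64$. The iteration $z\mapsto z(1+it-\log z)$, started at $1$, converges quadratically to $e^{it}$. Run $O(\ell)$ steps with the approximate logarithm, square six times, and take the imaginary part. This uses $O(\ell^3)$ gates.
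\end{proof}

\section{Conclusion}
We determined the continuous functions of one variable for which a standard transformer of fixed size has zero approximation error. We also showed that every other rationally generated target meets a doubly exponential barrier, whatever the depth and the weights. For the basic elementary functions, this determines the optimal size up to a power.

Several questions remain. The exponents in Corollary~\ref{cor:main} do not match, and a sharper form of Khovanskii's bound would narrow the gap. Our constructions and lower bounds apply in any dimension, but the characterization in Theorem~\ref{thm:zero} is proved only in dimension one. The exact GELU activation is not covered, since it involves the error function. Finally, our upper bounds let the depth grow, and we do not know the optimal rate for the logarithm at a fixed depth.

\end{document}
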